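\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathcal X}
\newcommand{\Sinf}{\mathcal S_\infty}
\newcommand{\muT}{\mu_{\mathrm T}}
\newcommand{\mT}{m_{\mathrm T}}
\newcommand{\Lip}{\operatorname{Lip}}

\title{\bf Superposing stopped trajectories over an infinite time horizon:
a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short proof of the superposition principle of Sehnalov\'a
and Korda, which represents every nonnegative solution of Liouville's equation
with a time-distributed terminal measure by trajectories stopped at finite or
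infinite times. We label each point by the initial state of the trajectory
through it. In these coordinates the vector field disappears, and one
integration in time gives a balance identity between the three measures. The
joint law of the stopping time and the initial state is read off from this
identity. No auxiliary solution is built and no uniqueness argument for the
equation is needed. Lipschitz vector fields are treated directly, without
differentiating the flow with respect to the initial state.
\end{abstract}

\section{Introduction}

Occupation measures turn questions about the trajectories of a system
\begin{equation}\label{eq:ode}
\dot x(t)=f(x(t)),\qquad x(0)\in\X_0,\qquad x(t)\in\X,
\end{equation}
into linear programs, in which the dynamics is replaced by Liouville's equation
\[
\partial_t\mu+\operatorname{div}(f\mu)=\mu_0-\muT ;
\]
see for example \cite{HK,MHS}. Nothing is lost in this replacement if every
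nonnegative solution comes from an ensemble of trajectories. Sehnalov\'a and
Korda \cite[Theorem~1]{SK} proved this for an infinite horizon and a terminal
measure spread over time. Their method for bounding extreme events rests on
that result, and our aim is to simplify its proof.

There are two difficulties. The terminal measure may be singular with respect
to $\mu$ and need not account for all of the initial mass, since some
trajectories never stop. In addition, $f$ is only Lipschitz, so functions built
from its flow need not be legitimate test functions.

Superposition principles have a long history. The equation without a sink is
treated in \cite[Theorem~8.2.1]{AGS}, in the line of Smirnov's decomposition of
currents \cite{Smirnov}, and control systems with a fixed final time in
\cite[Lemma~3]{HK}. Sinks that have a density with respect to $\mu$ are
considered in \cite{Maniglia,AS}. These results allow more general dynamics,
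and we use none of them. The only proof of the present statement that we know
is the one in \cite[Appendix~A]{SK}. It uses a first family of test functions
to compare $\muT$ with $\mu_0$, builds a candidate occupation measure, checks
that the candidate solves Liouville's equation, and identifies it with $\mu$ by
a uniqueness argument for signed measures, which takes a second family of test
functions. It is written for $f\in C^1$; the Lipschitz case is referred to a
mollification argument that is not spelled out.

Our proof has two steps. First, we change variables so that all trajectories
become constant. This is the only step in which anything is estimated. Second,
we integrate the resulting equation in time. The identity so obtained,
\eqref{eq:balance} below, says that the mass still running plus the mass
already stopped equals the initial mass. Dropping its first term gives the
comparison of $\muT$ with $\mu_0$, and solving for its first term gives the
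representation of $\mu$. Thus the separate comparison argument, the candidate
measure, its verification and the uniqueness argument are all replaced by one
identity.

The individual tools are classical. The change of variables is the method of
characteristics. Bonicatto, Del Nin and Rindler \cite{BDR} use it for the
equation without a sink, and handle Lipschitz flows through the decomposability
bundle of Alberti and Marchese. We use instead an elementary case of the
commutator estimate of Friedrichs \cite{Friedrichs} and DiPerna and Lions
\cite{DL}. Our test function is, in the new coordinates, the usual one from
duality proofs of uniqueness \cite[Section~8.1]{AGS}, and it is also the second
one used in \cite{SK}. Obtaining a stopping time from an inequality between
potentials is an idea of Rost \cite{Rost}. The representing measure, including
its never-stopping part, is the one found in \cite{SK}. Our contribution is the
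shorter route to it.

\subsection{Outline}
Section~\ref{sec:statement} states the theorem. Section~\ref{sec:straight}
carries out the change of variables and Section~\ref{sec:proof} completes the
proof. Section~\ref{sec:examples} contains two examples on the role of the
hypotheses, which the proof does not use.

\subsection{Notations}
We put $\Omega:=[0,\infty)\times\R^n$. The symbols $\mathcal M_+$ and
$\mathcal P$ stand for nonnegative Radon measures and for probability measures.
Radon measures are finite on compact sets but may have infinite mass. Measures
and Borel integrands given on a closed subset of $\Omega$ are extended by zero.
We write $T_\#\mu$ for the image of $\mu$ under a map $T$ and $\Lip(u)$ for the
Lipschitz constant of $u$. The space $C_c^1(\Omega)$ consists of the
restrictions to $\Omega$ of compactly supported $C^1$ functions on $\R^{1+n}$.
Recall that a Radon measure on $\Omega$ is determined by the integrals of these
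functions.

\section{Problem statement}\label{sec:statement}

Let $\X\subset\R^n$ be closed, let $\X_0\subset\X$ be compact and let
$f:\X\to\R^n$. For $\tau<\infty$ put $I_\tau:=[0,\tau]$, and put
$I_\infty:=[0,\infty)$.

\begin{definition}[Stopped curves]
The space $\Sinf$ is the set of pairs $(\tau,\gamma)$ with $\tau\in[0,\infty]$
and $\gamma\in C^1(I_\tau;\R^n)$. Continuing $\gamma$ as a constant after time
$\tau$ embeds $\Sinf$ in $[0,\infty]\times C([0,\infty);\R^n)$, where curves
converge locally uniformly. This gives $\Sinf$ its topology and its Borel sets.
A pair is admissible if $\gamma$ satisfies \eqref{eq:ode} for all
$t\in I_\tau$. We set $e_0(\tau,\gamma):=(0,\gamma(0))$ and, for $\tau<\infty$,
$e_{\mathrm T}(\tau,\gamma):=(\tau,\gamma(\tau))$.
\end{definition}

With $L\phi:=\partial_t\phi+f\cdot\nabla_x\phi$, Liouville's equation means that
\begin{equation}\label{eq:liouville}
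\int L\phi\,d\mu+\int\phi\,d\mu_0=\int\phi\,d\muT
\qquad\text{for all }\phi\in C_c^1(\Omega).
\end{equation}

\begin{theorem}[Superposition principle, {\cite[Theorem~1]{SK}}]\label{thm}
Let $f$ be globally Lipschitz on $\X$. If
$\mu_0\in\mathcal P(\{0\}\times\X_0)$ and
$\mu,\muT\in\mathcal M_+([0,\infty)\times\X)$ solve \eqref{eq:liouville}, then
there is $\eta\in\mathcal P(\Sinf)$, concentrated on admissible pairs, such that
\begin{equation}\label{eq:ends}
\mu_0=(e_0)_\#\eta,\qquad
\muT=(e_{\mathrm T})_\#\bigl(\eta|_{\{\tau<\infty\}}\bigr),
\end{equation}
and
\begin{equation}\label{eq:occupation}
\int h\,d\mu=\int_{\Sinf}\int_0^\tau h(t,\gamma(t))\,dt\,d\eta(\tau,\gamma)
\end{equation}
for each bounded Borel function $h$ on $[0,\infty)\times\X$ with compact
support.
\end{theorem}

\section{Straightening the flow}\label{sec:straight}

In this section and the next, we work under the hypotheses of
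Theorem~\ref{thm}. Extend $f$ to a globally Lipschitz field on $\R^n$ by
applying McShane's formula
$x\mapsto\inf_{y\in\X}\{f_i(y)+\Lip(f)\|x-y\|\}$ to each component
\cite{McShane}. This does not affect \eqref{eq:liouville}. By the
Cauchy--Lipschitz theorem and Gr\"onwall's inequality, the extended field has a
flow $\Phi_t(y)$ that is defined for all $t\in\R$ and is locally Lipschitz in
$(t,y)$. Hence
\[
\Psi(t,y):=(t,\Phi_t(y)),\qquad \Psi^{-1}(t,x)=(t,\Phi_{-t}(x))
\]
are mutually inverse, locally Lipschitz maps of $\R^{1+n}$. They preserve
$\Omega$ and fix every point with $t=0$. Define Radon measures $m,\mT$ on
$\Omega$ and a probability measure $m_0$ on $\R^n$ by
\[
m:=(\Psi^{-1})_\#\mu,\qquad \mT:=(\Psi^{-1})_\#\muT,\qquad
\mu_0=\delta_0\otimes m_0 .
\]
They solve Liouville's equation for the zero vector field.

\begin{proposition}\label{prop}
For every $\psi\in C_c^1(\Omega)$,
\begin{equation}\label{eq:straight}
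\int\partial_t\psi\,dm+\int\psi(0,y)\,dm_0(y)=\int\psi\,d\mT .
\end{equation}
\end{proposition}

\begin{proof}
Regard $\psi$ as an element of $C_c^1(\R^{1+n})$ and put
\[
u:=\psi\circ\Psi^{-1},\qquad g:=(\partial_t\psi)\circ\Psi^{-1},\qquad
F(t,x):=(1,f(x)).
\]
We must prove \eqref{eq:liouville} with $u$ in place of $\phi$ and $g$ in place
of $L\phi$. Both functions are continuous with compact support, and $u$ is
Lipschitz. For $q=\Psi(t,y)$ we have $\Psi(t+s,y)=q+sF(q)+o(s)$, so
$u(q+sF(q))=\psi(t+s,y)+o(s)$. Therefore
\begin{equation}\label{eq:directional}
\lim_{s\to0}\frac{u(q+sF(q))-u(q)}{s}=g(q)
\qquad\text{for every }q\in\R^{1+n}.
\end{equation}
Let $\rho_\varepsilon$ be a smooth probability density on $\R^{1+n}$ supported
in the ball of radius $\varepsilon\le1$ about the origin, and let
$u_\varepsilon:=u*\rho_\varepsilon$. At every point $p$,
\[
\frac{u_\varepsilon(p+sF(p))-u_\varepsilon(p)}{s}
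=\int\frac{u(q+sF(p))-u(q)}{s}\,\rho_\varepsilon(p-q)\,dq .
\]
Replacing $F(p)$ by $F(q)$ changes the integral by at most
$\varepsilon\Lip(u)\Lip(f)$. After this replacement the quotient is bounded by
$\Lip(u)\|F(q)\|$. Letting $s\to0$, we obtain from \eqref{eq:directional} and
dominated convergence that
\begin{equation}\label{eq:commutator}
|Lu_\varepsilon(p)-(g*\rho_\varepsilon)(p)|\le\varepsilon\Lip(u)\Lip(f).
\end{equation}
Thus $u_\varepsilon\to u$ and $Lu_\varepsilon\to g$ uniformly as
$\varepsilon\to0$, with supports in one compact set. Take $\phi=u_\varepsilon$
in \eqref{eq:liouville} and pass to the limit.
\end{proof}

\section{Getting the superposition measure}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm}]
We find the joint law of the stopping time and the initial state, and then
carry it over to curves.

\paragraph{Balance identity}
Given $h\in C_c^1(\Omega)$, the function $\psi(t,y):=\int_t^\infty h(s,y)\,ds$
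belongs to $C_c^1(\Omega)$ and $\partial_t\psi=-h$. So \eqref{eq:straight} gives
\begin{equation}\label{eq:balance}
\int h\,dm+\int\!\!\int_\tau^\infty h(t,y)\,dt\,d\mT(\tau,y)
=\int\!\!\int_0^\infty h(t,y)\,dt\,dm_0(y).
\end{equation}
Each term is the integral of $h$ against a Radon measure on $\Omega$. (For the
middle term, the mass of a compact set $[0,R]\times C$ is at most
$R\,\mT([0,R]\times C)$.) Hence \eqref{eq:balance} is an equality of measures,
and it holds for every Borel function $h\ge0$.

\paragraph{Joint law}
Let $A\subset\R^n$ be Borel and let $h$ be the indicator of $[R,R+1]\times A$.
The right side of \eqref{eq:balance} is $m_0(A)$, and the inner integral on the
left equals $1$ for $(\tau,y)\in[0,R]\times A$. Since $m\ge0$, we get
$\mT([0,R]\times A)\le m_0(A)$ for all $R\ge0$. Consequently
\[
m_\infty(A):=m_0(A)-\mT([0,\infty)\times A)
\]
defines a nonnegative measure, and
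\[
\pi:=\mT+\delta_\infty\otimes m_\infty
\]
is a probability measure on $[0,\infty]\times\R^n$ with second marginal $m_0$.
Both $\mT$ and $m_0$ may now be replaced by $\pi$ in \eqref{eq:balance}, because
$\int_\tau^\infty$ vanishes for $\tau=\infty$. Subtracting the middle term gives
\begin{equation}\label{eq:survival}
\int h\,dm=\int\!\!\int_0^\tau h(t,y)\,dt\,d\pi(\tau,y).
\end{equation}
The subtraction is legitimate for bounded, compactly supported Borel $h\ge0$,
for which all terms are finite. Monotone convergence extends
\eqref{eq:survival} to all Borel $h\ge0$.

\paragraph{Superposition measure}
Let $\eta$ be the image of $\pi$ under the map that sends $(\tau,y)$ to the
pair $(\tau,\gamma)$ with $\gamma(t)=\Phi_t(y)$ on $I_\tau$. This map is
continuous, since $\Phi_{\min(t,\tau)}(y)$ is jointly continuous in
$(t,\tau,y)$. Its compositions with $e_0$ and $e_{\mathrm T}$ are $(0,y)$ and
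$\Psi(\tau,y)$, which gives \eqref{eq:ends}. Applying \eqref{eq:survival} to
$h\circ\Psi$ gives \eqref{eq:occupation} for all Borel $h\ge0$ on $\Omega$, and
by linearity for all bounded Borel $h$ with compact support.

\paragraph{Admissibility}
Take $h(t,x)=\operatorname{dist}(x,\X)$ in \eqref{eq:occupation}. The left side
is zero. So for $\pi$-almost every $(\tau,y)$ we have $y\in\X_0$ and
$\int_0^\tau\operatorname{dist}(\Phi_t(y),\X)\,dt=0$. The integrand is
continuous and vanishes at $t=0$, hence it vanishes on all of $I_\tau$. The
curve therefore stays in the closed set $\X$, where the extended field is the
original one. Thus the admissible pairs, which form a closed subset of $\Sinf$,
have full $\eta$-measure.
\end{proof}

\begin{remark}[Uniqueness]
The measure $\eta$ is unique. An admissible pair is determined by
$(\tau,\gamma(0))$. By \eqref{eq:ends}, the law of $(\tau,\gamma(0))$ agrees
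with $\mT$ on $\{\tau<\infty\}$ and has second marginal $m_0$, so it is $\pi$.
\end{remark}

\begin{remark}[Weaker hypotheses]\label{rem:weaker}
Compactness of $\X_0$ was not used; a closed set will do. It is also enough
that $f$ extends to a locally Lipschitz field on $\R^n$ whose solutions exist
for all $t\in\R$. Indeed, the left side of \eqref{eq:commutator} vanishes
outside a fixed compact set, so a local Lipschitz constant of $f$ can be used
there.
\end{remark}

\section{Examples}\label{sec:examples}

In both examples $\X=\R$, $\X_0=\{0\}$ and $\mu_0=\delta_{(0,0)}$. The first
shows why \eqref{eq:commutator} is proved at every point rather than almost
everywhere.

\begin{example}[Nondifferentiable flow]
Let $f(x)=|x|$, $\mu=dt\otimes\delta_0$ and $\muT=0$. Then $\Phi_{-t}(x)$
equals $e^{-t}x$ for $x\ge0$ and $e^{t}x$ for $x\le0$. The map $\Psi^{-1}$ is
therefore nondifferentiable at $\mu$-almost every point.
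\end{example}

The second shows that global existence cannot simply be dropped from
Remark~\ref{rem:weaker}.

\begin{example}[Mass entering from infinity]
Let $f(x)=-x^2$ and $\muT=\delta_{(1,1)}$. Let $\mu$ be the sum of
$dt\otimes\delta_0$ and the image of Lebesgue measure on $(0,1]$ under
$t\mapsto(t,1/t)$. The curve $1/t$ solves the differential equation and leaves
every compact set as $t\downarrow0$. Hence
$\int L\phi\,d\mu=\phi(1,1)-\phi(0,0)$, which is \eqref{eq:liouville}. However,
no trajectory starting at $0$ reaches $1$.
\end{example}

\section{Conclusion and perspectives}

We have derived the superposition principle of \cite{SK}, under its original
hypotheses, from a change of variables and one integration in time. The
discounted versions in \cite[Corollaries~1 and~2]{SK} are deduced there from
this theorem, so they rest on the same short argument. The method needs exactly
one trajectory through each point. It does not apply as it stands to controlled
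systems or to merely continuous vector fields, and it would be useful to have a
comparably short proof in those settings.

\end{document}
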